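# Wasserstein Gradient Descent Can Miss the Barycenter from Every Regular Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent in Wasserstein space for the barycenter of $m$ probability measures on $\mathbb R^d$. The method converges for Gaussian inputs. Zemel and Panaretos conjectured that the barycenter is its only stationary point whenever the inputs have regular positive densities on a common convex set. We show that the conjecture holds if and only if $d=1$ or $m\le2$. For an open set of triples in the plane, both gradient descent and its stochastic version fail from *every* initialization with a positive Hölder density, provided the inputs also have such densities. The same failure occurs for seven strongly log-concave inputs that are arbitrarily close to Gaussians. We also give a dimension-free condition for global convergence with non-Gaussian inputs.

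## 1 Introduction

Wasserstein barycenters (Agueh & Carlier, 2011) are a standard way to average probability distributions. They are used in clustering (Cuturi & Doucet, 2014), distributed Bayesian inference (Srivastava et al., 2018) and generative modeling (Korotin et al., 2022). A basic algorithm transports the current estimate optimally to each input and moves every point toward the average of its images. It was introduced as a fixed-point iteration (Álvarez-Esteban et al., 2016) and as gradient descent in Wasserstein space (Zemel & Panaretos, 2019).

The objective is not geodesically convex, so general theory only gives convergence to the set of stationary points, called *Karcher means*. Within the Gaussian family, gradient descent and stochastic gradient descent converge globally at explicit rates (Chewi et al., 2020; Altschuler et al., 2021).

Whether regularity of the inputs can replace Gaussianity has remained open. Zemel & Panaretos (2019) proved that a Karcher mean is the barycenter if it and the inputs have suitably regular positive densities. They conjectured that the assumption on the Karcher mean can be dropped.

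**Conjecture (Zemel–Panaretos).** *Let the inputs have bounded, strictly positive densities on a common open convex set $\mathcal X$. Suppose that either $\mathcal X=\mathbb R^d$ and the densities are $C^1$, or $\mathcal X$ is bounded and the densities are bounded below. Then the barycenter is the only Karcher mean.*

This paper resolves the conjecture and the convergence question behind it.

- Both forms of the conjecture are true when $d=1$ or $m\le2$. Both are false for every $d\ge2$ and $m\ge3$ (Corollary 1).
- In our planar counterexamples, no regular initialization and no step sizes in $(0,1]$ lead gradient descent to the barycenter (Theorem 1). The inputs can have log-density Hessians within a factor $1\pm\kappa$ of Gaussian ones, for any $\kappa>0$ (Theorem 2).
- In every dimension, the algorithm converges globally if the Jacobians of the optimal maps from the barycenter are within $1/(3m)$ of the identity and a mild support condition holds (Theorem 3).

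### 1.1 Related Works

**On Karcher means.** Álvarez-Esteban et al. (2016) exhibit several fixed points for inputs with non-convex supports, a case the conjecture excludes. Backhoff-Veraguas et al. (2025) prove almost sure convergence of the stochastic method when the Karcher mean is unique, and give a sufficient condition for uniqueness.

**On convergence analysis.** Chewi et al. (2020) derive rates from a Polyak–Łojasiewicz (PL) inequality along the trajectory, which they verify for Gaussians. Other algorithms have global guarantees, including noisy particle descent on a doubly regularized objective (Chizat, 2023) and mirror descent (Xu et al., 2026). Computing barycenters is NP-hard when the dimension grows (Altschuler & Boix-Adserà, 2022), but this does not preclude convergence.

**On traps for transport dynamics.** It is a familiar obstacle that mass cannot leave a local minimum of the first variation. Chizat & Bach (2018) avoid it through homogeneity, and Wang et al. (2026) show that pure transport can fail from a full-support density for Gaussian mixtures. The sliced-Wasserstein loss is, up to constants, a barycenter functional with a continuum of inputs supported on lines. Its spurious critical points are studied by Cozzi & Santambrogio (2024), Vauthier et al. (2025) and arXiv:2612.44910. We also start from inputs on lines. The difficulty is to use only three of them and to keep the trap after they are replaced by positive densities.

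## 2 Preliminaries

### 2.1 Wasserstein Barycenters

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment. Fix inputs $\mu_1,\dots,\mu_m\in\mathcal P_2$ and weights $w_i>0$ summing to one. A *barycenter* $b$ minimizes
$$F(\rho)=\tfrac12\sum_i w_iW_2^2(\rho,\mu_i).$$
We call $\rho\in\mathcal P_2$ *regular* if it has a strictly positive density in $C^{0,\gamma}_{\rm loc}(\mathbb R^d)$ for some $\gamma\in(0,1)$.

A *potential from $\rho$ to $\mu$* is a proper lower semicontinuous convex function whose subdifferential contains the support of an optimal plan between them. For absolutely continuous (a.c.) $\rho$, let $T_i^\rho$ be the optimal map from $\rho$ to $\mu_i$, and put $\bar T^\rho=\sum_iw_iT_i^\rho$. A *Karcher mean* is an a.c. measure $\rho\in\mathcal P_2$ with $\bar T^\rho=\mathrm{id}$ $\rho$-almost everywhere.

### 2.2 Wasserstein Gradient Descent

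Given deterministic step sizes $h_k\in(0,1]$, the two algorithms are
$$\rho_{k+1}=\big((1-h_k)\,\mathrm{id}+h_k\bar T^{\rho_k}\big)_\#\rho_k,\tag{GD}$$
$$\rho_{k+1}=\big((1-h_k)\,\mathrm{id}+h_kT_{I_k}^{\rho_k}\big)_\#\rho_k,\tag{SGD}$$
where the indices $I_k$ are independent with law $w$.

Let $Z\sim\rho$, and let $Z'$ be square integrable on the same probability space. The couplings $(Z',T_i^\rho(Z))$ give
$$F(\mathrm{Law}\,Z')\le F(\rho)+\mathbb E\langle Z-\bar T^\rho(Z),Z'-Z\rangle+\tfrac12\mathbb E|Z'-Z|^2.\tag{1}$$
In particular, $F$ is nonincreasing along (GD).

We use three published results.

**(F1)** (Agueh & Carlier, 2011, Propositions 3.5 and 3.8.) For a.c. inputs the barycenter $b$ is unique. There are potentials $\varphi_i$ from $b$ to $\mu_i$ such that $b$ is concentrated on the global minimizers of $|z|^2/2-\sum_iw_i\varphi_i(z)$.

**(F2)** (Álvarez-Esteban et al., 2016; Zemel & Panaretos, 2019.) Suppose the inputs have bounded densities, $\rho_0$ is a.c., and $h_k\equiv1$. Then the iterates of (GD) are a.c. and relatively compact in $W_2$, and all their limit points are Karcher means.

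**(F3)** (Caffarelli, 1992; Cordero-Erausquin & Figalli, 2019.) The optimal map between two regular measures is a diffeomorphism of $\mathbb R^d$ of class $C^{1,\gamma}_{\rm loc}$ for some $\gamma>0$.

## 3 Ridge Traps for the Barycenter Functional

### 3.1 Derivation of the Inputs

We first prescribe the barycenter and the first variation of $F$ there, and then read off the inputs.

**Definition 1.** A *ridge trap* consists of nonzero linear forms $\ell_1,\dots,\ell_m$ on $\mathbb R^2$, smooth functions $g_i:\mathbb R\to\mathbb R$ with bounded second derivatives, a measure $\rho^\star\in\mathcal P_2$, and an open convex set $\Omega$. With $V=\sum_ig_i\circ\ell_i$, we require:

- **(T1)** $V\ge0$, and $\rho^\star$ is concentrated on $\{V=0\}$. No other probability measure on $\{V=0\}$ has the same images under all the $\ell_i$.
- **(T2)** For each $i$, every $z\in\Omega$ lies on a segment on which $\ell_i$ is constant and whose endpoints belong to $\operatorname{supp}\rho^\star$.
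- **(T3)** There are $z_0,z_1\in\Omega$ with $\nabla V(z_0)=0$, $\nabla^2V(z_0)\succ0$ and $V(z_1)<V(z_0)$.

These conditions are invariant under linear changes of coordinates, and (T3) forces the forms to span. We may therefore choose coordinates in which $\sum_iw_i\ell_i(z)^2=|z|^2$. Write $\ell_i=\langle\theta_i,\cdot\rangle$. Fix $\varepsilon>0$ with $\varepsilon\|g_i''\|_\infty\le w_i/2$ for all $i$, and define
$$u_i(s)=\frac{s^2}2-\frac{\varepsilon}{w_i}g_i(s),\qquad T_i^\star=\nabla(u_i\circ\ell_i)=(u_i'\circ\ell_i)\,\theta_i,\qquad\mu_i^\star=(T_i^\star)_\#\rho^\star.\tag{2}$$
Then $\tfrac12\le u_i''\le\tfrac32$, and
$$\sum_iw_i\,u_i(\ell_i(z))=\tfrac12|z|^2-\varepsilon V(z).\tag{3}$$

**Proposition 1.** *The measure $\rho^\star$ is the unique barycenter of $\mu_1^\star,\dots,\mu_m^\star$. The only optimal plan between $\rho^\star$ and $\mu_i^\star$ is $(\mathrm{id},T_i^\star)_\#\rho^\star$.*

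The proof is in Appendix A.

### 3.2 Two Ridge Traps

Appendix B gives the following explicit constructions.

**Proposition 2.** *For every $m\ge3$ there is a ridge trap with $\rho^\star$ compactly supported.*

**Proposition 3.** *Let $\phi$ be the standard normal density and let $\zeta$ be a smooth density with support $[-8,8]$. There are seven forms $\ell_j$ and functions $g_j$, $j=-3,\dots,3$, with each $g_j'''$ compactly supported, such that the following holds. For every $a\in(0,1)$ they form a ridge trap in which $(\ell_j)_\#\rho^\star$ has density $(1-a)\phi(s)+a\zeta(s-2j)$.*

## 4 Convergence Analysis

### 4.1 Failure of Convergence

The inputs (2) are singular. Our main result applies to all sufficiently close inputs, such as their convolutions with a narrow Gaussian.

**Theorem 1.** *For every ridge trap, with inputs (2), there is $\eta>0$ such that the following hold whenever $\max_iW_2(\mu_i,\mu_i^\star)<\eta$.*

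*(a) If the inputs and $\rho_0$ are regular, then (GD) satisfies $\inf_kF(\rho_k)>F(b)$ for every choice of step sizes.*

*(b) If the inputs and $\rho_0$ are regular and $\sum_kh_k^2<\infty$, then (SGD) converges weakly to $b$ with probability zero.*

*(c) If the inputs have bounded densities, there are Karcher means $\nu_n\ne b$ with $F(\nu_n)\to F(b)$. In particular, there are infinitely many Karcher means.*

**Theorem 2.** *For every $\kappa\in(0,1)$ there are seven smooth densities $e^{-U_j}$ on $\mathbb R^2$ and matrices $\Sigma_j\succ0$ with*
$$(1-\kappa)\Sigma_j^{-1}\preceq\nabla^2U_j\preceq(1+\kappa)\Sigma_j^{-1}\quad\text{on }\mathbb R^2,$$
*for which conclusions (a)–(c) hold.*

*Proof sketch.* Condition (T2) and monotonicity determine the optimal maps throughout $\Omega$, even where $\rho^\star$ has no mass. So for all nearby inputs and iterates, $\bar T^\rho$ is close to $\mathrm{id}-\varepsilon\nabla V$, locally uniformly in $\Omega$. It therefore maps a small ball $B$ around $z_0$ into itself. Since $z_1$ is a better location than any point of $B$, the barycenter gives $B$ no mass. Every iterate gives $B$ positive mass, and this mass cannot leave once the iterates are close to $b$. Appendix C.2 contains the full argument.

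**Remark 1.** For $\kappa=0$, Chewi et al. (2020) and Altschuler et al. (2021) prove linear convergence when the algorithm starts at an input. Theorem 2 shows that this does not extend to any $\kappa>0$. With unit steps, (1) forces the gradient norms to zero while the optimality gap stays positive, so no PL inequality holds along the trajectory.

**Remark 2.** The matrices $\Sigma_j$ in our construction are ill-conditioned. The limiting gap depends on $\rho_0$, as it must, because regular measures can be arbitrarily close to $b$.

### 4.2 Global Convergence

The positive results use the following assumptions.

**Assumption 1.** The inputs have bounded densities. The density of $\mu_1$ is positive almost everywhere on an open convex set $\mathcal X$ and vanishes outside it.

**Assumption 2.** There are $\alpha$-strongly convex, $\beta$-smooth functions $f_i$ on $\mathbb R^d$ with $(\nabla f_i)_\#b=\mu_i$ and $\sum_iw_i\nabla f_i=\mathrm{id}$.

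Conditions of the second type underlie statistical rates for barycenters (Le Gouic et al., 2023). Neither assumption involves the iterates.

**Theorem 3.** *Suppose Assumption 1 holds, together with one of the following:*

*(i) $m=2$;*

*(ii) Assumption 2 holds, and $\alpha^2/\beta>1-2t(1-t)$ for some $t\in(0,1)$ with $t\le\alpha w_1$.*

*Then $b$ is the only Karcher mean, and (GD) with unit steps converges to $b$ in $W_2$ from every a.c. initialization.*

**Remark 3.** Let $m\ge3$ and let $w_1$ be the largest weight. The inequality in (ii) holds for $\alpha=1-\frac1{3m}$ and $\beta=1+\frac1{3m}$. Indeed, $\alpha^2/\beta\ge1-\frac1m$, while $t=\alpha/m$ gives $2t(1-t)\ge\frac{32}{27m}$.

**Corollary 1.** *For any weights, each form of the Zemel–Panaretos conjecture holds if and only if $d=1$ or $m\le2$.*

## 5 Conclusion

We determined the dimensions and numbers of inputs for which regularity guarantees a unique Karcher mean. Three inputs in the plane already defeat every regular initialization, and closeness to Gaussians does not restore convergence. Two questions remain: whether three log-concave inputs suffice for a counterexample, and what rate holds in Theorem 3.

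## A Proof of Proposition 1

The next identity is a standard form of Kantorovich duality. It also underlies the variance inequality of Chewi et al. (2020). For a convex function $f$ with Lipschitz gradient, put
$$D_f(z,z')=f(z)-f(z')-\langle\nabla f(z'),z-z'\rangle,\qquad\mathcal B_f(\rho,\nu)=\min_{Z\sim\rho,\,Z'\sim\nu}\mathbb E D_f(Z,Z').$$

**Lemma 1.** *Let $\rho,\nu\in\mathcal P_2$ and $\mu=(\nabla f)_\#\nu$. Then*
$$\tfrac12W_2^2(\rho,\mu)=\tfrac12W_2^2(\nu,\mu)+\int\big(\tfrac12|z|^2-f\big)\,d(\rho-\nu)+\mathcal B_f(\rho,\nu).$$
*A coupling $(Z,Z')$ attains $\mathcal B_f$ if and only if $(Z,\nabla f(Z'))$ is an optimal coupling of $\rho$ and $\mu$.*

*Proof.* With $y=\nabla f(z')$,
$$\tfrac12|z-y|^2-\tfrac12|z'-y|^2=\big(\tfrac12|z|^2-f(z)\big)-\big(\tfrac12|z'|^2-f(z')\big)+D_f(z,z').$$
The map $\nabla f$ is optimal from $\nu$ to $\mu$. By gluing, every coupling of $\rho$ and $\mu$ has the form $(Z,\nabla f(Z'))$ with $Z'\sim\nu$. Take expectations and minimize. ∎

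*Proof of Proposition 1.* Apply Lemma 1 with $f=u_i\circ\ell_i$ and $\nu=\rho^\star$. Here $D_f(z,z')\ge\frac14(\ell_i(z)-\ell_i(z'))^2$. By (3), the functional $F^\star$ of the inputs $\mu_i^\star$ satisfies
$$F^\star(\rho)-F^\star(\rho^\star)\ge\varepsilon\int V\,d\rho+\tfrac14\sum_iw_iW_2^2\big((\ell_i)_\#\rho,(\ell_i)_\#\rho^\star\big).$$
By (T1), the right side is positive unless $\rho=\rho^\star$.

An optimal coupling of $\rho^\star$ and $\mu_i^\star$ has the form $(Z,T_i^\star(Z'))$ with $\mathbb ED_f(Z,Z')=0$. Hence $\ell_i(Z)=\ell_i(Z')$, and so $T_i^\star(Z')=T_i^\star(Z)$ almost surely. ∎

## B Construction of the Ridge Traps

### B.1 Proof of Proposition 2

It suffices to treat $m=3$, since for $i>3$ we may take $\ell_i=\ell_3$ and $g_i=0$. Identify the plane with $\{s_1+s_2+s_3=0\}$ and let $\ell_i=s_i$. Indices are read modulo 3.

**Three profiles.** Let
$$G(s)=1+\frac{\cos s-\cos2s}5,\qquad H(t)=-\min_s\{G(s)+(s+t)^2\},\qquad J(v)=v^2.$$
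We have $G\ge\frac35$, $|G'|\le\frac35$ and $|G''|\le1$. The function being minimized is strongly convex. Its minimizer is determined by $t=\tau(s):=-s-G'(s)/2$. Since $\tau'\in[-\frac32,-\frac12]$, the map $\tau$ is a smooth diffeomorphism and $H$ is smooth. Thus
$$s+t+v=0\quad\Longrightarrow\quad G(s)+H(t)+J(v)\ge0,\tag{4}$$
with equality exactly when $(t,v)=(\tau(s),G'(s)/2)$. For $|s|\le4$, these values of $s,t,v$ all lie in $[-5,5]$.

**Windows.** Choose six numbers $a_{i,\pm}$, $i=1,2,3$, having the indicated signs and the six distinct absolute values $100\cdot3^k$, $k=1,\dots,6$. Place the profiles as follows:

- $G$ at center $0$ in each coordinate;
- $H$ at center $a_{i,\pm}$ in coordinate $i+1$;
- $J$ at center $-a_{i,\pm}$ in coordinate $i+2$.

The *window* of a center is the interval of radius 10 around it. In each coordinate the five windows are disjoint.

Pick one center in each coordinate. Their sum has the form $100\sum_k c_k3^k$ with $c_k\in\{-1,0,1\}$. It vanishes only if every $c_k=0$, and otherwise has absolute value at least 300. So if a point of the plane has all its coordinates in windows, there are two possibilities. Either all three centers are zero, or the centers in coordinates $(i,i+1,i+2)$ are $(0,a_{i,\pm},-a_{i,\pm})$ for one of the six labels $(i,\pm)$.

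**The functions $g_i$.** Let $M>0$ bound the absolute values of the profiles on $[-10,10]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-5,5]$, and supported in $(-10,10)$. On a window with center $c$ and profile $f$, set
$$g_i(c+s)=\chi(s)f(s)+3M(1-\chi(s)).$$
Outside the windows set $g_i=3M$. Then $g_i\ge-M$ everywhere, and $g_i$ dominates the profile on each window.

**Condition (T1).** If some coordinate lies outside the windows, then $V\ge M$. If all three centers are zero, then $V\ge\frac95$. In the six remaining cases (4) gives $V\ge0$. Equality is possible only on the arc
$$C_{i,\pm}(s):\qquad(s_i,s_{i+1},s_{i+2})=\big(s,\ a_{i,\pm}+\tau(s),\ -a_{i,\pm}+G'(s)/2\big),$$
and it does hold there for $|s|\le4$.

Let $\rho^\star$ be the average of the six images of the uniform law on $[-4,4]$. On the part of $\{V=0\}$ with label $(i,\pm)$, the form $\ell_{i+1}$ is injective. It takes values in a window that the other five parts do not visit. So the projections of a measure on $\{V=0\}$ determine its restriction to each part.

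**Conditions (T2) and (T3).** Let $\Omega=\{\max_i|s_i|<4\}$. A point $z\in\Omega$ with $\ell_i(z)=s$ lies between $C_{i,-}(s)$ and $C_{i,+}(s)$ on the line $\{\ell_i=s\}$. This is (T2).

On $\Omega$ we have $V=\sum_iG(s_i)$. Since $G'(0)=0$ and $G''(0)=\frac35$, the point $z_0=0$ is a nondegenerate local minimum, with value 3. At $z_1=(\pi,-\pi,0)$ the value is $\frac{11}5$. ∎

### B.2 Proof of Proposition 3

Use coordinates $(x,y)$, let $\ell_j=x+jy$, and set
$$P(x,y)=y^2(y-2)^2\big(x^2+(y-1)^2+\tfrac14\big).$$
For each $k\le6$, the seven powers $\ell_j^k$ span the homogeneous polynomials of degree $k$, by the Vandermonde determinant. Hence $P=\sum_jp_j\circ\ell_j$ for polynomials $p_j$.

Both $P$ and $\partial_yP$ vanish on $\{y=0\}$. So $\sum_jp_j=0$, and $\sum_jjp_j$ is a constant. Moving this constant from $p_1$ to $p_0$, we may assume $\sum_jjp_j=0$.

**Truncation.** Let $\chi$ be smooth, compactly supported, and equal to one on $[-56,56]$. Put $\tilde P=\sum_j(\chi p_j)\circ\ell_j$. The two identities above show that $\tilde P$ and $\partial_y\tilde P$ vanish on $\{y=0\}$. Since $\partial_y^2\tilde P$ is bounded, $|\tilde P|\le Cy^2$ for some $C>0$. Also $\tilde P=P$ where $|x|+3|y|\le56$.

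Let $\Gamma$ be smooth and even, with $\Gamma''=0$ on $[-14,14]$, $\Gamma''>0$ elsewhere, and $\Gamma''=1$ outside $(-28,28)$. Define
$$Q(x,y)=\Gamma(x+3y)+\Gamma(x-3y)-2\Gamma(x)=9y^2\int_{-1}^1(1-|v|)\,\Gamma''(x+3vy)\,dv.$$
Then $Q\ge0$, with equality exactly when $y=0$ or $|x|+3|y|\le14$.

If $|x|+3|y|\ge56$, then $Q\ge\frac98y^2$. To see this, assume $x,y\ge0$ by symmetry and integrate only over $v\in[\frac12,1]$, where $x+3vy\ge28$.

Set $V=\tilde P+CQ$. It has the form $\sum_jg_j\circ\ell_j$, with $g_j''$ bounded and $g_j'''$ compactly supported.

**Condition (T1).** Where $|x|+3|y|\le56$ we have $V=P+CQ$. Elsewhere $V\ge Cy^2/8$. Thus $V\ge0$ and
$$\{V=0\}=(\mathbb R\times\{0\})\cup([-8,8]\times\{2\}).$$
Take $\rho^\star=(1-a)\,\phi\otimes\delta_0+a\,\zeta\otimes\delta_2$, which has the stated projections.

Suppose a finite signed measure $\sigma_0\otimes\delta_0+\sigma_2\otimes\delta_2$ has zero images under $\ell_0$ and $\ell_1$. Then $\sigma_0=-\sigma_2$, and $\sigma_2$ is invariant under translation by 2. A finite signed measure with this invariance is zero, so (T1) holds.

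**Conditions (T2) and (T3).** Let $\Omega=(-1,1)\times(0,2)$. The level line of $\ell_j$ through $(x,y)\in\Omega$ meets the horizontal axis. It reaches height 2 at abscissa $x+j(y-2)\in(-7,7)$. This proves (T2).

On $\Omega$ we have $V=P$, and near $z_0=(0,1)$,
$$P(x,1+v)=\tfrac14+x^2+\tfrac12v^2+O\big((x^2+v^2)^2\big).$$
Finally, $z_1=(0,\frac1{10})$ satisfies $P(z_1)<\frac14$. ∎

## C Proofs of the Main Theorems

### C.1 Technical Lemmas

**Lemma 2 (Rigidity of potentials).** *Fix a ridge trap, a compact set $K\subset\Omega$ and $e>0$. There are $\eta>0$ and a weakly open neighborhood $\mathcal U$ of $\rho^\star$ in $\mathcal P_2$ with the following property. For each $i$, if $\rho\in\mathcal U$ and $W_2(\mu,\mu_i^\star)<\eta$, then every potential $\varphi$ from $\rho$ to $\mu$ is finite near $K$, and*
$$|y-T_i^\star(z)|\le e\qquad\text{for all }z\in K,\ y\in\partial\varphi(z).$$

*Proof.* Weak convergence is metrizable, so we may argue along sequences. Fix $i$. Let $\rho_n\to\rho^\star$ weakly and $\mu_n\to\mu_i^\star$ in $W_2$. Let $\varphi_n$ be potentials from $\rho_n$ to $\mu_n$, with associated optimal plans $\pi_n$.

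Weak limits of optimal plans are optimal (Villani, 2009, Theorem 5.20). By Proposition 1, $\pi_n\to(\mathrm{id},T_i^\star)_\#\rho^\star$. Consequently, for each $p\in\operatorname{supp}\rho^\star$ there are
$$p_n\to p,\qquad q_n\to T_i^\star(p),\qquad q_n\in\partial\varphi_n(p_n).\tag{5}$$

By (T2), $\Omega$ lies in the convex hull of $\operatorname{supp}\rho^\star$. So $K$ lies in the interior of the convex hull of finitely many support points. For large $n$ the same holds for their approximations (5). Hence $\varphi_n$ is finite near $K$.

Now let $z_n\to z$ in $K$ and $y_n\in\partial\varphi_n(z_n)$. It remains to show that $y_n\to T_i^\star(z)$. Monotonicity gives
$$\langle y_n-q_n,z_n-p_n\rangle\ge0.\tag{6}$$
Suppose $|y_n|\to\infty$ along a subsequence. Dividing (6) by $|y_n|$ yields a unit vector $v$ with $\langle v,z-p\rangle\ge0$ for all $p\in\operatorname{supp}\rho^\star$. The same then holds for all $p\in\Omega$, which is impossible because $\Omega$ is open and contains $z$.

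So $(y_n)$ is bounded. Each limit point $y$ satisfies
$$\langle y-T_i^\star(p),z-p\rangle\ge0\qquad\text{for all }p\in\operatorname{supp}\rho^\star.$$
By (T2), any $z'\in\Omega$ is a convex combination of two support points at which $T_i^\star$ equals $T_i^\star(z')$. Averaging their two inequalities gives $\langle y-T_i^\star(z'),z-z'\rangle\ge0$. Take $z'=z-sv$ for an arbitrary vector $v$, divide by $s$, and let $s\downarrow0$. We obtain $y=T_i^\star(z)$. ∎

**Lemma 3 (Stability of minimizers).** *Let inputs $\mu_i^n$ converge in $W_2$ to inputs with a unique barycenter $b$, and let $F_n$ and $F$ be the corresponding functionals. If $F_n(\rho_n)-\inf F_n\to0$, then $\rho_n\to b$ weakly.*

*Proof.* We have $\limsup F_n(\rho_n)\le\lim F_n(b)=F(b)$. So the $\rho_n$ have bounded second moments and are tight. Since $W_2$ is jointly weakly lower semicontinuous, every weak limit point minimizes $F$. ∎

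**Lemma 4 (Regularity of the iterates).** *If the inputs and $\rho_0$ are regular, so are all iterates of (GD) and (SGD).*

*Proof.* Suppose $\rho_k$ is regular. By (F3), each $T_i^{\rho_k}$ is the gradient of a $C^{2,\gamma}_{\rm loc}$ convex function with positive definite Hessian. This function is superlinear because its gradient is onto.

The update map is the gradient of a convex combination of these functions and $|z|^2/2$. That combination is again superlinear, with positive definite Hessian. So the update map is a $C^{1,\gamma}_{\rm loc}$ diffeomorphism of $\mathbb R^d$. The change of variables formula shows that $\rho_{k+1}$ is regular. ∎

### C.2 The Non-convergent Case

*Proof of Theorem 1.* Choose $r>0$ such that the closed ball $B=\bar B(z_0,r)$ lies in $\Omega$ and $\nabla^2V\succ0$ on $B$. Then $V\ge V(z_0)$ on $B$.

By (3), the map $\bar T^\star=\sum_iw_iT_i^\star$ equals $\mathrm{id}-\varepsilon\nabla V$ and is the gradient of a convex function. It fixes $z_0$, and its Jacobian on $B$ lies between $0$ and $qI$ for some $q<1$.

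Let $K$ be the convex hull of $B\cup\{z_1\}$. Choose $e>0$ with
$$e\le(1-q)r/2,\qquad e\operatorname{diam}K<\varepsilon\big(V(z_0)-V(z_1)\big).$$
Take $\eta$ and $\mathcal U$ from Lemma 2. By Proposition 1 and Lemma 3, we can decrease $\eta$ so that the barycenter $b$ of any admissible inputs lies in $\mathcal U$. In all three parts the inputs are a.c., so $b$ is unique.

*The barycenter avoids $B$.* Take the potentials from (F1) and put $\tilde V=|z|^2/2-\sum_iw_i\varphi_i$. For $z\in B$, integrate the bound of Lemma 2 along the segment from $z_1$ to $z$. This gives
$$\tilde V(z)-\tilde V(z_1)\ge\varepsilon\big(V(z)-V(z_1)\big)-e\operatorname{diam}K>0.$$
No point of $B$ minimizes $\tilde V$, and therefore
$$b(B)=0.\tag{7}$$

*The ball retains its mass.* Let $\rho\in\mathcal U$ be a.c. For $\rho$-almost every $z\in B$, Lemma 2 gives
$$|\bar T^\rho(z)-z_0|\le q|z-z_0|+(1-q)\tfrac r2\le\max\{|z-z_0|,\tfrac r2\}.\tag{8}$$
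Since $B$ is convex, (GD) satisfies
$$\rho_k\in\mathcal U\quad\Longrightarrow\quad\rho_{k+1}(B)\ge\rho_k(B).\tag{9}$$

*Part (a).* Suppose $\inf_kF(\rho_k)=F(b)$. By monotonicity and Lemma 3, $\rho_k\to b$ weakly. So there is $n$ with $\rho_k\in\mathcal U$ for all $k\ge n$. By Lemma 4, $\rho_n(B)>0$. Since $B$ is closed, (9) gives
$$b(B)\ge\limsup_k\rho_k(B)\ge\rho_n(B)>0,$$
contradicting (7).

*Part (b).* Let $B'=\bar B(z_0,r/2)$ and $L(z)=\operatorname{dist}(z,B')^2$. The gradient of $L$ is 2-Lipschitz. It vanishes on $B'$ and is a positive multiple of $z-z_0$ outside $B'$. For regular $\rho\in\mathcal U$ and $z\in B$, inequality (8) and Lemma 2 give
$$\langle\nabla L(z),\bar T^\rho(z)-z\rangle\le0,\qquad|T_i^\rho(z)-z|\le C,\tag{10}$$
with $C$ independent of $\rho$, $z$ and $i$.

Fix $n$. Given $I_0,\dots,I_{n-1}$, draw $Z_n$ from $\rho_n$ conditioned on $B'$, independently of the later indices. This is possible by Lemma 4. For $k\ge n$, set
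$$Z_{k+1}=Z_k+h_k\big(T_{I_k}^{\rho_k}(Z_k)-Z_k\big).$$
Let $\sigma$ be the first $k\ge n$ at which $Z_k\notin B$ or $\rho_k\notin\mathcal U$.

On $\{k<\sigma\}$, (10) bounds the conditional mean of $L(Z_{k+1})$ by $L(Z_k)+C^2h_k^2$. Since $L(Z_n)=0$, we get $\mathbb EL(Z_{k\wedge\sigma})\le C^2\sum_{j\ge n}h_j^2$ for all $k\ge n$. Outside $B$ we have $L>r^2/4$, so
$$\mathbb P(\sigma<\infty,\ Z_\sigma\notin B)\le\frac{4C^2}{r^2}\sum_{j\ge n}h_j^2.\tag{11}$$

Let $A_n$ be the event that $\rho_k\to b$ weakly and $\rho_k\in\mathcal U$ for all $k\ge n$. Given all the indices, the probability that $Z_k\in B$ is at most $\rho_k(B)/\rho_n(B')$. On $A_n$ this tends to zero by (7). Hence, almost surely on $A_n$, $\sigma<\infty$ and $Z_\sigma\notin B$.

Thus (11) bounds $\mathbb P(A_n)$, and the bound tends to zero. The events $A_n$ increase to $\{\rho_k\to b\}$, so that event has probability zero.

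*Part (c).* By Lemma 3, the sublevel set $\{F\le F(b)+c\}$ lies in $\mathcal U$ for some $c>0$. Start (GD) with unit steps at $\rho_0=b*\mathcal N(0,n^{-1}I)$. Then $\rho_0(B)>0$, and $F(\rho_0)\to F(b)$ as $n\to\infty$.

For large $n$ all iterates lie in this sublevel set. By (F2) they have a limit point $\nu_n$ that is a Karcher mean, and $F(\nu_n)\le F(\rho_0)$. By (9), $\nu_n(B)>0$, so $\nu_n\ne b$. ∎

*Proof of Theorem 2.* Use the trap of Proposition 3. Fix $j$, put $t=u_j'$, and let $S$ have density $f=(1-a)\phi+a\zeta(\cdot-2j)$. The map $t$ is a smooth diffeomorphism of $\mathbb R$. So $t(S)$ has a smooth density $e^{-U}$, where
$$U(t(s))=E(s):=-\log f(s)+\log t'(s).$$
Differentiating twice gives
$$U''(t(s))=\frac{E''(s)}{t'(s)^2}-\frac{E'(s)\,t''(s)}{t'(s)^3}.$$

Uniformly in $s$, we have $t'=1+O(\varepsilon)$, $E'=s+O(a+\varepsilon)$ and $E''=1+O(a+\varepsilon)$. Moreover, $t''=O(\varepsilon)$ is supported in a fixed compact set. Thus $|U''-1|\le\kappa$ for all seven indices once $a$ and $\varepsilon$ are small. Fix such values.

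Let $\theta_j^\perp$ be a unit vector orthogonal to $\theta_j$, and let $N$ be a standard normal variable independent of $S$. Define
$$\mu_j=\mathrm{Law}\big(t(S)\theta_j+\delta N\theta_j^\perp\big),\qquad\Sigma_j=\theta_j\theta_j^\top+\delta^2\theta_j^\perp(\theta_j^\perp)^\top.$$
In the basis $(\theta_j,\delta\theta_j^\perp)$, the negative log-density of $\mu_j$ is $U(x_1)+x_2^2/2$ plus a constant. This gives the Hessian bounds, and shows that $\mu_j$ is regular with bounded density. Finally, $W_2(\mu_j,\mu_j^\star)\le\delta$, so Theorem 1 applies when $\delta<\eta$. ∎

### C.3 The Convergent Case

**Lemma 5 (Strong convexity at a Karcher mean).** *Under Assumption 1, let $\rho$ be a Karcher mean. The optimal map from $\mu_1$ to $\rho$ is $\nabla\psi$, where $\psi(y)-w_1|y|^2/2$ is convex on $\mathcal X$.*

*Proof.* Let $\varphi_i$ be potentials from $\rho$ to $\mu_i$, and let $\psi$ be the convex conjugate of $\varphi_1$. Then $\nabla\psi$ is the optimal map from $\mu_1$ to $\rho$. The domain of $\psi$ is convex and has full $\mu_1$-measure, so it contains $\mathcal X$.

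We use Alexandrov's theorem (Villani, 2009, Theorem 14.25). At almost every interior point $z$ of its domain, a convex function satisfies
$$\partial\varphi(z+v)=\nabla\varphi(z)+\nabla^2\varphi(z)v+o(|v|).$$
Moreover, $\nabla^2\varphi$ is the density of the absolutely continuous part of the distributional Hessian.

Since $\rho$ is a.c., $\rho$-almost every $z$ admits these expansions for all $\varphi_i$ and is a Lebesgue density point of $\{\sum_iw_i\nabla\varphi_i=\mathrm{id}\}$. At such a point $\sum_iw_i\nabla^2\varphi_i(z)=I$. In particular, $\nabla^2\varphi_1(z)\preceq I/w_1$.

For $\mu_1$-almost every $y$, the expansion also holds for $\psi$ at $y$, and $z=\nabla\psi(y)$ is a point as above. The subdifferentials of $\psi$ and $\varphi_1$ are inverse to each other. Composing the expansions gives $\nabla^2\varphi_1(z)\nabla^2\psi(y)=I$.

Hence $\nabla^2\psi\succeq w_1I$ Lebesgue-almost everywhere on $\mathcal X$. The singular part of the Hessian of $\psi$ is positive semidefinite, so the inequality also holds in distributions. Since $\mathcal X$ is convex, the claim follows. ∎

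*Proof of Theorem 3.* By (F2), it suffices to show that every Karcher mean $\rho$ equals $b$. Take $\psi$ from Lemma 5. Let $Y\sim\mu_1$ and $Z=\nabla\psi(Y)$, so that $Z\sim\rho$ and $Y=T_1^\rho(Z)$.

*Case (i).* The Karcher equation gives $T_2^\rho(Z)=(\nabla\psi(Y)-w_1Y)/w_2$. By Lemma 5, this is the gradient of a convex function of $Y$. Hence $(Y,T_2^\rho(Z))$ is an optimal coupling of $\mu_1$ and $\mu_2$, and
$$F(\rho)=\tfrac12w_1w_2W_2^2(\mu_1,\mu_2).$$
By the triangle inequality, this is the minimum of $F$.

*Case (ii).* Lemma 1 and Assumption 2 give, for every $\nu\in\mathcal P_2$,
$$F(\nu)-F(b)=\sum_iw_i\mathcal B_{f_i}(\nu,b),\qquad\tfrac\alpha2W_2^2(\nu,b)\le\mathcal B_{f_i}(\nu,b)\le\tfrac\beta2W_2^2(\nu,b).\tag{12}$$
Let $f_1^*$ be the convex conjugate of $f_1$, and set
$$X=\nabla f_1^*(Y)\sim b,\qquad\Delta=\mathbb E|Z-X|^2,\qquad Z'=\frac{Z-tX}{1-t},\qquad\rho'=\mathrm{Law}\,Z'.$$

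The function $f_1^*$ is $\alpha^{-1}$-smooth and $t\le\alpha w_1$. By Lemma 5, $\psi-tf_1^*$ is convex on $\mathcal X$. So $(Z',Y)$ is an optimal coupling, and Lemma 1 gives
$$\mathcal B_{f_1}(\rho',b)=\mathbb ED_{f_1}(Z',X)\ge\frac{\alpha\Delta}{2(1-t)^2}.$$
By (12),
$$F(\rho')-F(b)\ge\frac\alpha\beta\,\mathcal B_{f_1}(\rho',b)\ge\frac{\alpha^2\Delta}{2\beta(1-t)^2}.$$

For an upper bound, note that $\sum_iw_iD_{f_i}(z,x)=\frac12|z-x|^2$. Using the coupling $(Z,X)$ in (12) gives $F(\rho)-F(b)\le\Delta/2$. The linear term in (1) vanishes at a Karcher mean, so
$$F(\rho')-F(b)\le\frac\Delta2+\frac{t^2\Delta}{2(1-t)^2}.$$
The two bounds give $(\alpha^2/\beta)\Delta\le\big(1-2t(1-t)\big)\Delta$. Hence $\Delta=0$ and $\rho=b$. ∎

*Proof of Corollary 1.* The case $m=1$ is immediate, and $m=2$ is Theorem 3(i). For $d=1$, the Karcher equation says that the quantile function of $\rho$ is the weighted average of those of the inputs. This characterizes $b$.

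Let $d=2$ and $m\ge3$. Proposition 2 gives compactly supported inputs $\mu_i^\star$.

- For $\mathcal X=\mathbb R^2$, convolve them with a narrow Gaussian.
- For bounded $\mathcal X$, take an open square containing their supports. Convolve with a narrow compactly supported mollifier, and mix in a small multiple of the uniform law on the square.

In both cases the hypotheses of the conjecture hold, and Theorem 1(c) gives infinitely many Karcher means.

For $d>2$, multiply all inputs by a common measure $\lambda$ on $\mathbb R^{d-2}$, Gaussian in the first case and uniform on a cube in the second. The optimal map from $\nu\otimes\lambda$ to $\mu_i\otimes\lambda$ is $T_i^\nu\times\mathrm{id}$. So distinct planar Karcher means $\nu$ give distinct Karcher means $\nu\otimes\lambda$. ∎
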